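# Omnibus Testing of Additive Activity from Aggregated Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated relational data (ARD) give, for each of $m$ respondents sampled from a network of $n$ nodes, the number of contacts in a few groups. We show that two counts suffice to test the additive-logit activity model, even when the groups are unrelated to the network. The population is split by fair coin tosses. If activities have bounded range, density is bounded away from one, and mean degree grows faster than $\sqrt m\log n$, an explicit statistic is asymptotically standard normal under the null. Its power tends to one uniformly over all graphs whose fitted activities obey the same bounds and whose normalized four-cycle residual is of larger order than $m^{-1/4}$. No model is imposed on the alternative. No fixed number of random groups improves this rate at density $1/2$ with respondent share bounded away from one, or at densities $m^{-1/2}\le p\le1/2$ with $m=o(np)$. For prespecified groups such uniform power is impossible. Nevertheless, three groups of positive share and $m\ge\sqrt n$ give consistency against every fixed nonadditive graphon bounded away from zero and one. Both tests rest on an exact identity: given the expected degrees, the additive model uniquely maximizes a weighted Bernoulli variance.

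## 1. Introduction

An ARD survey asks people how many of their contacts belong to each of several groups. The answers are widely used to fit network models when ties cannot be listed (Breza et al., 2020, 2023). Before fitting latent structure, an analyst needs to know whether the network has any, beyond the fact that some people are more active than others.

Tseng (2026a) asks which implications of additive activity can still be tested after aggregation. That paper compares respondents of equal degree and obtains a conservative test, consistent near one rank-one alternative whose loadings are aligned with the queried groups. It leaves open whether ARD can detect nonadditive structure in general. A negative answer might be expected. Recovery guarantees with a fixed number of questions rely on groups that separate the latent types (Breza et al., 2023; Davison and Ward, 2026). With a fixed number of unrelated groups, even a two-community probability matrix cannot be estimated consistently (Tseng, 2026b).

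For testing, the answer is positive. Structure that varies among people of equal degree is slightly unbalanced across any random split, and this changes the dispersion of their answers by a random amount. Structure that is a function of degree escapes that comparison. We prove that it must instead lower a weighted average of the answer variances. One statistic detects both effects.

For example, an organization can divide its roster at random into two lists and ask a sample of members how many contacts they have on each. The analyst need not guess which divisions matter. In a dense network, the number of respondents needed to detect a departure of given size does not grow with the size of the organization.

**Design conditions.** The variance identity is deterministic. All inference results use an exhaustive partition, known $n$, error-free counts, and simple random sampling of respondents. The two-count test uses a random split, activities of bounded range, and mean degree of larger order than $\sqrt m\log n$. It needs no smoothness or overlap of activity profiles. The lower bound covers the two density regimes in the abstract. The three-count test uses a dense network, groups of positive share, and $m\ge\sqrt n$, and its power is pointwise.

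Section 2 defines the experiment and the distance from additivity. Section 3 proves the identity. Section 4 gives the two-count test and Section 5 the lower bound. Section 6 treats prespecified groups. The appendices contain the complete proofs.

## 2. Observable ARD Experiment and Target

Let $A$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$, whose nodes are partitioned into groups. The respondents form a simple random sample $S$ of size $m\le n$, independent of the graph and the groups. Each $i\in S$ reports $Y_{ig}=\sum_{j\in g}A_{ij}$ for every group $g$. The normalized degree $d_i=n^{-1}\sum_gY_{ig}$ is therefore observed.

Put $\Lambda(t)=(1+e^{-t})^{-1}$. For $a\in\mathbb R^n$, write $P^a_{ij}=\Lambda(a_i+a_j)$, including when $i=j$. For a density scale $p=p_n\in(0,1]$ and a constant $M$, let
$$
\mathcal A_n(p,M)=\{a\in\mathbb R^n:\ \max_i|a_i-\tfrac12\log p|\le M\}.
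$$
The null is the additive-logit model, or $\beta$-model:
$$
A_{ij}\sim\operatorname{Bernoulli}(P^a_{ij})\ \text{ independently for }i<j,\qquad a\in\mathcal A_n(p,M). \tag{1}
$$
Our procedures use neither $p$ nor $M$.

**Definition 2.1 (Additive fit and residual size).** The *additive fit* of a graph $A$ is the solution $a$ of
$$
\frac1n\sum_{j=1}^n\Lambda(a_i+a_j)=d_i,\qquad i=1,\dots,n.
$$
It is unique when it exists. The graph is *$(p,M)$-tame* if its fit exists and lies in $\mathcal A_n(p,M)$. With $\Delta=A-P^a$ and $\bar d=n^{-1}\sum_id_i$, its *residual size* is
$$
\delta(A)=\frac{(\operatorname{tr}\Delta^4)^{1/4}}{n\sqrt{\bar d}} .
$$

Apart from the diagonal term, the fit solves the likelihood equations. The trace is a signed four-cycle count. Its fourth root dominates the operator norm, so
$$
\max_{x,y\in[-1,1]^n}n^{-2}|x^\top\Delta y|\le\sqrt{\bar d}\;\delta(A). \tag{2}
$$
Thus $\delta(A)$ controls the excess or shortage of ties between every two sets of nodes.

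Our running example is the *two-community model*. It has independent fair signs $x_i$ and conditionally independent edges with probabilities
$$
p(1+\theta x_ix_j),\qquad 0<p\le\tfrac12,\quad 0\le\theta\le\tfrac12. \tag{3}
$$

## 3. Exact Variance Identity

**Theorem 3.1 (Weighted variance identity).** Let $a$ be a bounded measurable function on a probability space. Put $P(x,y)=\Lambda\{a(x)+a(y)\}$ and $\omega(x)=\cosh a(x)$. Every bounded symmetric kernel $\Gamma$ satisfies
$$
\iint\omega(x)(1-2P)\,\Gamma=-\iint\sinh a(x)\,\Gamma. \tag{4}
$$
Consequently, if a bounded symmetric kernel $W$ has the same row integrals as $P$, then
$$
\iint\omega(x)P(1-P)-\iint\omega(x)W(1-W)=\iint\omega(x)(W-P)^2. \tag{5}
$$

*Proof.* Since $2\Lambda(t)-1=\tanh(t/2)$, the sum-to-product formulas give
$$
(\cosh u+\cosh u')\{2\Lambda(u+u')-1\}=\sinh u+\sinh u'.
$$
Take $u=a(x)$ and $u'=a(y)$, multiply by $\Gamma$, and integrate. Symmetry gives (4). For $\Gamma=W-P$ the right side of (4) vanishes, and $W(1-W)=P(1-P)+(1-2P)\Gamma-\Gamma^2$. This gives (5). ∎

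**Remark 3.2 (Two readings).** For edge probabilities $W$, (5) says that every departure from the additive model with the same expected degrees lowers the weighted Bernoulli variance. For a graph $W=A$ with additive fit $a$, it says
$$
\sum_{i,j}\cosh(a_i)\,\Delta_{ij}^2=\sum_{i,j}\cosh(a_i)\,P^a_{ij}(1-P^a_{ij}). \tag{6}
$$
The weighted residual sum of squares is therefore determined by the degree sequence, and can be estimated without seeing any edge.

## 4. Two-Count One-Network Inference

**Assumption 4.1 (Random split).** The groups are $G=\{j:\varepsilon_j=1\}$ and $H=\{j:\varepsilon_j=-1\}$, where the $\varepsilon_j$ are independent fair signs, independent of $(A,S)$. The constant $M$ is fixed, and
$$
m\to\infty,\qquad \frac{np}{\sqrt m\,\log n}\to\infty. \tag{7}
$$

For fixed $p$, condition (7) allows every sequence $m\to\infty$, up to a census.

The *sample fit* $(\hat a_i)_{i\in S}$ solves $m^{-1}\sum_{j\in S}\Lambda(\hat a_i+\hat a_j)=d_i$ for $i\in S$. These are the first-order conditions of a convex problem. Put
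$$
\hat\omega_i=\cosh\hat a_i,\qquad
\hat V_i=\frac1m\sum_{j\in S}\Lambda'(\hat a_i+\hat a_j),\qquad
\hat\psi_j=\frac1m\sum_{i\in S}k(\hat a_i,\hat a_j),
$$
where $k(u,u')=\cosh(u)\Lambda'(u+u')+\sinh(u)\Lambda(u+u')$.

**Definition 4.2 (Two-count procedure).** Let $X_i=(Y_{iG}-Y_{iH})/\sqrt n$. Divide $[0,\max_{i\in S}d_i]$ into $J=\lceil m^{1/3}\rceil$ equal intervals, and group respondents into blocks according to the interval containing $d_i$. Let $\bar X_i$ be the $\hat\omega$-weighted mean of $X$ in the block of $i$. Define
$$
T_n=\frac1m\sum_{i\in S}\hat\omega_i\{(X_i-\bar X_i)^2-\hat V_i\},\qquad
\hat\sigma^2=\frac2m\sum_{i\in S}\hat\omega_i^2\hat V_i^2+\Bigl(1-\frac mn\Bigr)s^2(\hat\psi),
$$
where $s^2$ is the sample variance. Set $Z_n=\sqrt m\,T_n/\hat\sigma$, with $Z_n=0$ if the sample fit does not exist. The test rejects when $|Z_n|>z_{1-\alpha/2}$.

**Theorem 4.3 (Null law).** Under Assumption 4.1 and the null (1),
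$$
\sup_{a\in\mathcal A_n(p,M)}\ \sup_t|\mathbb P_a(Z_n\le t)-\Phi(t)|\to0 .
$$

**Theorem 4.4 (Uniform omnibus power).** Under Assumption 4.1, if $m^{1/4}r_n\to\infty$, then for each $\alpha\in(0,1)$,
$$
\inf_A\ \mathbb P(|Z_n|>z_{1-\alpha/2})\to1 .
$$
The infimum is over all $(p,M)$-tame graphs with $\delta(A)\ge r_n$. The probability is over the respondents and the split only.

Because the graph is held fixed, the theorem applies however its edges were formed, including through strategic or otherwise dependent choices.

**Proof outline.** Block centering removes the additive part of $X=A\varepsilon/\sqrt n$. What remains is a quadratic form in the coin tosses. By (6), the $\hat V_i$ cancel its mean, except for the part of the residual absorbed by the block means. To sufficient accuracy,
$$
p^{-1/2}T_n\approx-u+\sum_{j\ne l}\Theta_{jl}\varepsilon_j\varepsilon_l,\qquad u\ge0,\qquad u+\|\Theta\|_F\gtrsim\delta(A)^2 .
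$$
If $\Theta$ is small, the deficit $u$ is visible. Otherwise the quadratic form is too dispersed to cancel $u$, except with small probability. Appendix B gives both proofs.

**Remark 4.5 (Direction of the departure).** The test must be two-sided. The term $-u$ is nonpositive and the quadratic form has mean zero, so under a random split structure need not appear as overdispersion.

A *graphon model* draws independent uniform $U_i\in[0,1]$ and then independent edges with probabilities $W(U_i,U_j)$, for a symmetric measurable $W$. Call $W$ *interior* if it is bounded away from $0$ and $1$. Call it *nonadditive* if it is not almost everywhere of the form $\Lambda\{a(x)+a(y)\}$.

**Corollary 4.6.** Under a random split, the power of the test tends to one in each of these cases:

1. $W$ is any fixed interior nonadditive graphon and $m\to\infty$.
2. The graph follows (3), condition (7) holds, and $mp^2\theta^4\to\infty$.

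## 5. The Detection Boundary

**Theorem 5.1 (Lower bound).** Fix $K$. Let the partition into $K$ groups be independent of the graph and its latent signs, with all group shares bounded below with probability tending to one. The analyst observes $S$, the whole partition, and the respondents' counts. Let $m\to\infty$, and suppose that either

- $p=1/2$ and $\limsup m/n<1$, or
- $p\le1/2$ and $m=o(np)$.

If $mp^2\theta^4\to0$, the laws of the observations under (3) and under the Erdős–Rényi model of density $p$ have total variation distance tending to zero.

Suppose also that (7) holds, $M\ge1$, and $p\ge m^{-1/2}$. If $m^{1/4}r_n\to0$, then every test of asymptotic level $\alpha$ under (1) has worst-case power at most $\alpha+o(1)$ over the $(p,M)$-tame graphs with $\delta(A)\ge r_n$.

In these regimes the minimax separation is $m^{-1/4}$, and two random groups attain the same rate as any fixed larger number.

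**Proof outline.** Counts to nonrespondents are independent across respondents. They smooth the dependent counts among respondents enough for the whole array to be compared in total variation with a rounded Gaussian vector. A second-moment bound then applies to the Gaussian mixture. See Appendix C.

## 6. Prespecified Groups

Randomization is needed for the uniformity in Theorem 4.4.

**Proposition 6.1 (No uniform power for a fixed partition).** Fix $K$ and any sequence of partitions into $K$ groups. There is a random graph whose complete ARD have exactly the same law as under the Erdős–Rényi model of density $1/2$, but which is $(1,1)$-tame with $\delta\ge1/(16K^2)$ with probability tending to one.

In a graphon model, the sampling of latent positions can replace the coin tosses. The groups may now depend on activity, so the direction in which degree moves the counts varies between respondents. Three groups $G,H,O$, as in Tseng (2026a), let us correct for this. For $w\in(0,\infty)^3$ and $z\in\mathbb R^3$, define
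$$
q_w(z)=\sum_g\Bigl(z_g-\frac{w_g}{w_{g'}}z_{g'}\Bigr)\Bigl(z_g-\frac{w_g}{w_{g''}}z_{g''}\Bigr),
$$
where $g',g''$ are the two groups other than $g$. Two properties are immediate:
$$
q_w(z+tw)=q_w(z)\ \text{ for all }t,\qquad\text{and each }z_g^2\text{ has coefficient }1. \tag{8}
$$

**Definition 6.2 (Three-count procedure).** Respondents also report their own group. Let $\hat F(u)\in\mathbb R^3$ have coordinates $m^{-1}\sum_{j\in S\cap g}\Lambda(u+\hat a_j)$, and put $e_i=\sqrt n\{Y_i/n-\hat F(\hat a_i)\}$. Block the respondents by $d_i$, using a grid of mesh $\ell=n^{-3/8}$ with an independent uniform offset. Let $\bar e_i$ be the unweighted block mean, and define
$$
T_n^{(1)}=\frac1{mn}\sum_{i\in S}|e_i|^2,\qquad
T_n^{(2)}=\frac1m\sum_{i\in S}\hat\omega_i\bigl\{q_{\hat F'(\hat a_i)}(e_i-\bar e_i)-\hat V_i\bigr\}.
$$
The test rejects when these are defined and $T_n^{(1)}+|T_n^{(2)}|>1/\log n$.

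**Theorem 6.3 (Three arbitrary groups).** Let $m\ge\sqrt n$, and fix $M$ and $\kappa>0$.

1. Under (1) with $p=1$, the rejection probability tends to zero uniformly over $a\in\mathcal A_n(1,M)$ and over all partitions into three groups of size at least $\kappa n$.
2. Let $W$ be any fixed interior nonadditive graphon. Let group membership be determined by $U_i$ through any fixed measurable partition of $[0,1]$ into three sets of positive measure. Then the rejection probability tends to one.

The groups may be unrelated to the structure, aligned with it, or supported on disjoint activity ranges.

**Proof outline.** The first statistic detects alternatives that change the expected group counts. For the others, (8) recovers the sum of the three Bernoulli variances from degree-adjusted counts. By (5), the second statistic then converges to a strictly negative constant plus a Gaussian quadratic form. That form is either zero or atomless. See Appendix D.

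## 7. Related Work

The closest work is Tseng (2026a), from which we take the null hypothesis, the exhaustive-partition experiment, and the comparison of respondents with similar degrees. Its power theorem concerns interactions of size $n^{-1/2}$ aligned with the groups. Those are weaker than the interactions covered here, so a well-chosen trait remains valuable against a specific alternative.

Zheng et al. (2006) use overdispersion as evidence of social structure in ARD. Lubold et al. (2021) and Laga et al. (2026) develop spectral tests and residual diagnostics. Alidaee et al. (2020) use a growing number of random traits to estimate probability matrices of low effective rank. Davison and Ward (2026) characterize when a design separates block mean profiles. Tseng (2026b) identifies chance imbalance of communities across groups as a source of information, and determines when a two-community matrix can be estimated from a census. We know of no earlier ARD test shown to be consistent against general alternatives with a fixed number of questions.

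For observed graphs, Chatterjee et al. (2011) prove existence and stability results for the $\beta$-model fit, of which Lemmas A.1 and A.2 are variants. The term "tame" is adapted from Barvinok and Hartigan (2013). The fit is known to maximize entropy given the degrees, but we have not found the quadratic characterization (5) in the literature. Four-cycles measure departure from randomness in Chung et al. (1989) and in the tests of Jin et al. (2021).

Three further devices are borrowed. Probing a matrix with random signs is as in Hutchinson (1989). The form $q_w$ adapts the three-instrument variance estimator of Grubbs (1948). The smoothing argument in Lemma C.1 is related to Bonis (2020).

## 8. Discussion

Under the stated conditions, additive activity can be tested from ARD without choosing an alternative or an informative trait. With a random split, nonrejection also has a quantitative meaning: among tame graphs, it is unlikely whenever the residual size is much larger than $m^{-1/4}$.

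The results have limits. The lower bound does not cover a census or every sparse regime. Where it applies, it shows that unrelated groups cannot reveal communities of fixed relative strength when $m=o(p^{-2})$. We do not know whether two prespecified groups suffice in Theorem 6.3. The inference guarantees are asymptotic, and we report no simulations.

## Appendix A. Fitting, Sampling, and Quadratic Forms

Constants $c,C$ may depend on fixed parameters such as $M$ and $K$, but not on $n,m,p$. Uniform statements are proved along arbitrary sequences of admissible parameters. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

When $u,u'$ are within a constant of $\frac12\log p$, both $\Lambda(u+u')$ and $\Lambda'(u+u')$ have order $p$, higher derivatives are $O(p)$, and $\cosh u\asymp p^{-1/2}$.

On a probability space with measure $\nu$, put $\mathcal D(a)(x)=\int\Lambda\{a(x)+a(y)\}\,d\nu(y)$.

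**Lemma A.1 (Stability).** If $\|a-\frac12\log p\|_\infty\le M$ and $\|d-\mathcal D(a)\|_\infty\le cp$, then $\mathcal D(b)=d$ has a unique bounded solution, and
$$
\|b-a\|_\infty\le Cp^{-1}\|d-\mathcal D(a)\|_\infty .
$$

*Proof.* The derivative of $\mathcal D$ at $a$ is $\mathcal Jf(x)=\int v(x,y)\{f(x)+f(y)\}\,d\nu(y)$, where $v$ is symmetric and of order $p$. Hence
$$
\langle f,\mathcal Jf\rangle=\tfrac12\iint v\,\{f(x)+f(y)\}^2\ge cp\|f\|_2^2,
$$
and $\mathcal J$ is invertible on $L^2$. Pointwise, $cp|f(x)|\le|\mathcal Jf(x)|+Cp\|f\|_2$. So $\mathcal J^{-1}$ has norm at most $C/p$ on $L^\infty$.

The derivative of $\mathcal D$ is $Cp$-Lipschitz near $a$. Thus $b\mapsto b-\mathcal J^{-1}\{\mathcal D(b)-d\}$ is a $\frac12$-contraction of a small ball about $a$, which gives the solution and the bound. Uniqueness follows because $\Lambda$ is strictly increasing, so that $\langle\mathcal D(b)-\mathcal D(b'),b-b'\rangle>0$ for $b\ne b'$. ∎

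**Lemma A.2 (Graphon fit).** If $\kappa\le W\le1-\kappa$ and $d_W(x)=\int W(x,y)\,dy$, then $\mathcal D(a)=d_W$ has a solution with $\|a\|_\infty\le C_\kappa$.

*Proof.* We first bound any bounded solution. It satisfies $\iint(P-W)\{a(x)+a(y)\}=0$. Since $\{\Lambda(t)-W\}t\ge\kappa|t|-1$, we get $\iint|a(x)+a(y)|\le1/\kappa$, and hence $\int|a|\le3/(2\kappa)$. So $|a|\le3/\kappa^2$ outside a set of measure $\kappa/2$, and
$$
1-\kappa\ge d_W(x)\ge(1-\kappa/2)\Lambda\{a(x)-3/\kappa^2\}.
$$
This bounds $a$ above. The lower bound is symmetric.

The bound holds along the whole path $(1-t)/2+tW$, $0\le t\le1$. Starting from $a=0$ at $t=0$, Lemma A.1 continues the solution in steps of fixed length up to $t=1$. ∎

From now on, $\nu$ and $\nu_S$ denote averages over the population and over $S$.

**Lemma A.3 (Sampling).** For $a\in\mathcal A_n(p,M)$ and a fixed set of nodes $g$, there is a random variable $\xi$ with $\mathbb E\xi\le Cm^{-1/2}$ such that, simultaneously for all $C^1$ functions $f$ on the activity range,
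$$
|(\nu_S-\nu)\{f(a)\mathbf 1_g\}|\le(\|f\|_\infty+\|f'\|_\infty)\,\xi .
$$

*Proof.* With $u_0=\frac12\log p-M$, write
$$
f(a_j)=f(u_0)+\int_{u_0}^{u_0+2M}f'(t)\mathbf 1\{a_j>t\}\,dt. \tag{A.1}
$$
The sample mean of each indicator has variance at most $1/m$. ∎

**Lemma A.4 (Quadratic forms in signs).** Let $\Theta$ be symmetric, with off-diagonal part $\Theta^\circ\ne0$. Put $Q=\varepsilon^\top\Theta^\circ\varepsilon$, $v=\|\Theta^\circ\|_F$, and $\tau=v^{-2}\max_j\sum_{l\neq j}\Theta_{jl}^2$. Then $\mathbb EQ=0$, $\operatorname{Var}Q=2v^2$, and:

(a) $\sup_t\mathbb P(|Q-t|\le xv)\le C(x^{1/2}+\tau^{1/16})$ for all $x>0$;

(b) if $\|\Theta^\circ\|/v\to0$, then $Q/(\sqrt2v)\Rightarrow N(0,1)$.

*Proof.* By Mossel et al. (2010, Theorem 2.1), replacing the signs by standard Gaussians changes the distribution function of $Q$ by at most $C\tau^{1/16}$. By Carbery and Wright (2001), a Gaussian polynomial $f$ of degree two satisfies $\mathbb P(|f|\le x\|f\|_2)\le Cx^{1/2}$. These give (a).

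For (b), $\tau\le\|\Theta^\circ\|^2/v^2\to0$. The Gaussian form is $\sum_j\lambda_j(\chi_j^2-1)$ in the eigenvalues of $\Theta^\circ$, and Lyapunov's theorem applies. ∎

## Appendix B. Null Law and Power of the Two-Count Test

### B.1 A common decomposition

Under the null, let $a$ be the true activity vector and put $\eta=\{\log n/(np)\}^{1/2}$. By (7), $\eta=o(m^{-1/4})$. For a fixed tame graph, let $a$ be its additive fit and put $\eta=0$. In both cases write
$$
P=P^a,\qquad\Delta=A-P,\qquad\omega_i=\cosh a_i,\qquad V_i=n^{-1}\textstyle\sum_jP_{ij}(1-P_{ij}).
$$
We have $\max_i|n^{-1}\sum_j\Delta_{ij}|\le Cp\eta$. This is exact for a fixed graph, and holds with probability tending to one under the null by Bernstein's inequality. Lemma A.3 and Lemma A.1 for $\nu_S$ then show that the sample fit exists with probability tending to one, and
$$
\max_{i\in S}|\hat a_i-a_i|=O_P(m^{-1/2}+\eta). \tag{B.1}
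$$
We work on the event that the row-sum bound holds and this maximum is at most $1$.

Let $\hat\Omega=\operatorname{diag}(\hat\omega_i)$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\hat\Omega^{1/2}\mathbf 1_{\rm block}$. A subscript $S$ selects respondent rows. Define
$$
B=\frac{\hat\Omega^{1/2}\Delta_S}{p^{1/4}\sqrt{mn}},\qquad
\Theta=B^\top(I-\Pi)B,\qquad u=\|\Pi B\|_F^2,
$$
$$
L=\frac1{m\sqrt p}\sum_{i\in S}\hat\omega_i\Bigl(\frac1n\sum_j\Delta_{ij}^2-\hat V_i\Bigr).
$$
Degrees do not depend on the split, so all of these are functions of $(A,S)$. Let $Q$ and $v$ be as in Lemma A.4, and put $h=J^{-1}+\eta=o(m^{-1/4})$.

**Lemma B.1.** We have $p^{-1/2}T_n=L-u+Q+R$, where $\mathbb E(|R|\mid A,S)\le C(h\|B\|+h^2)$.

*Proof.* Define $B'$ like $B$, with $P_S$ in place of $\Delta_S$. Then
$$
\frac1{m\sqrt p}\sum_{i\in S}\hat\omega_i(X_i-\bar X_i)^2=|(I-\Pi)(B+B')\varepsilon|^2,
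$$
and $|(I-\Pi)B\varepsilon|^2=\|B\|_F^2-u+Q$. Hence
$$
R=2\varepsilon^\top B^\top(I-\Pi)B'\varepsilon+|(I-\Pi)B'\varepsilon|^2 .
$$

The map $t\mapsto n^{-1}\sum_j\Lambda(t+a_j)$ has slope of order $p$, and blocks have width $O(p/J)$. So $a_i$ varies by at most $Ch$ within a block.

Apply (A.1) to $f=\Lambda(a_i+\cdot)$. This writes $P_S$ as an integral, against a measure of mass $1+2M$, of matrices $yz^\top$ in which $|z|\le\sqrt n$ and $y$ varies by at most $Cph$ within each block. For such $y$, $|(I-\Pi)\hat\Omega^{1/2}y|\le Cp^{3/4}h\sqrt m$. Therefore $\|(I-\Pi)B'\|_*\le Ch$.

Finally, the singular value decomposition and Cauchy–Schwarz give $\mathbb E|\varepsilon^\top N\varepsilon|\le\|N\|_*$ for every square matrix $N$. ∎

### B.2 Proof of Theorem 4.4

Put $\beta=\|\Delta^2\|_F/(n^2p)$. Since $\bar d\asymp p$, we have $\beta\asymp\delta(A)^2$, so $\sqrt m\,\beta\to\infty$. Every row of $\Delta$ has squared norm at most $Cnp$.

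*The term $L$.* By (B.1) and Lemma A.3, replacing $\hat\omega_i,\hat V_i$ by $\omega_i,V_i$ changes $L$ by $O_P(m^{-1/2})$. The result is a sample mean of bounded numbers. Their population mean is exactly zero by (6). Hence $L=O_P(m^{-1/2})=o_P(\beta)$.

*The size of $u$ and $v$.* The matrix $\Gamma_S=\Delta_S^\top\Delta_S/(mnp)$ is a sample mean of matrices of bounded Frobenius norm, with population mean $\Delta^2/(n^2p)$. Thus
$$
\|\Gamma_S-\Delta^2/(n^2p)\|_F=O_P(m^{-1/2}). \tag{B.2}
$$
In the positive semidefinite order, $c\Gamma_S\preceq B^\top B\preceq C\Gamma_S$ and $0\preceq\Theta\preceq B^\top B$. The Frobenius norm is monotone in this order. So, with probability tending to one,
$$
c\beta\le\|B^\top B\|_F\le\|\Theta\|_F+u,\qquad\|\Theta\|\le\|B\|^2\le C\beta .
$$
In particular, $R=o_P(\beta)$.

The diagonal entries of $\Delta^2/(n^2p)$ are $O(1/n)$. By (B.2), the diagonal of $\Gamma_S$, and hence that of $\Theta$, has Euclidean norm $O_P(m^{-1/2})$. Also $\Theta_{jj}\le C(\Gamma_S)_{jj}\le C/(np)$. Therefore, with probability tending to one,
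$$
u+v\ge c_1\beta,\qquad\sum_l\Theta_{jl}^2\le\|\Theta\|\Theta_{jj}\le\frac{C\beta}{np}\quad\text{for all }j. \tag{B.3}
$$

*No cancellation.* Condition on a sample satisfying (B.3), and fix a small $x>0$.

If $v\le\sqrt x\beta$, then $u\ge3c_1\beta/4$. Chebyshev's inequality gives $\mathbb P(|Q-u|\le x\beta)\le Cx$.

If $v>\sqrt x\beta$, then $\tau\le C/(xnp\beta)$, which tends to zero by (7). Lemma A.4(a) gives $\mathbb P(|Q-u|\le x\beta)\le Cx^{1/4}+o(1)$.

Together these yield
$$
\lim_{x\downarrow0}\limsup_n\mathbb P(p^{-1/2}|T_n|\le x\beta)=0 .
$$
Since $\hat\sigma\le C\sqrt p$ and $\sqrt m\beta\to\infty$, we conclude that $|Z_n|\to\infty$ in probability. ∎

### B.3 Proof of Theorem 4.3

Let $E=A-\mathbb EA$. For independent edges with probabilities $O(p)$ and $np\ge\log n$, we have $\|E\|\le C\sqrt{np}$ with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2). The matrix $\Delta-E$ is diagonal with entries $O(p)$. Hence $\|B\|^2\le C/m$ and $u\le CJ/m$. Lemma B.1 gives
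$$
p^{-1/2}T_n=L+Q+o_P(m^{-1/2}). \tag{B.4}
$$

*The quadratic term.* Put $\Theta_0=E_S^\top\operatorname{diag}(\omega_i)E_S/(mn\sqrt p)$. The matrix $B^\top B-\Theta_0$ has rank at most $2m$ and operator norm $o_P(1/m)$. Also $\|B^\top\Pi B\|_F\le u$. Thus $\|\Theta-\Theta_0\|_F=o_P(m^{-1/2})$. With $i,i'$ ranging over $S$,
$$
m^2n^2p\,\|\Theta_0^\circ\|_F^2
=\sum_i\omega_i^2\sum_{j\ne l}E_{ij}^2E_{il}^2
+\sum_{i\ne i'}\omega_i\omega_{i'}\sum_{j\ne l}E_{ij}E_{il}E_{i'j}E_{i'l}.
$$
By Bernstein's inequality, $\sum_jE_{ij}^2=nV_i\{1+o_P(1)\}$ uniformly in $i$. The first sum is therefore $n^2\sum_i\omega_i^2V_i^2\{1+o_P(1)\}$, which has order $mn^2p$.

The nonzero terms of the second sum are centered four-cycles. Distinct cycles are uncorrelated and each appears boundedly often, so this sum is $O_P(mnp)$. It follows that
$$
2mp\,v^2=\sigma_1^2\{1+o_P(1)\},\qquad\sigma_1^2=2\nu(\omega^2V^2)\asymp p .
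$$
Since $\|\Theta^\circ\|\le C/m=o_P(v)$, Lemma A.4(b) shows that the conditional law of $\sqrt{mp}\,Q/\sigma_1$ given $(A,S)$ converges in probability to $N(0,1)$.

*The term $L$.* We show that
$$
\sqrt p\,L=-(\nu_S-\nu)\psi+o_P(\sqrt{p/m}),\qquad\psi_j=n^{-1}\textstyle\sum_ik(a_i,a_j). \tag{B.5}
$$
Put $c_i=n^{-1}\sum_j(1-2P_{ij})\Delta_{ij}$ and $c_i'=n^{-1}\sum_j\Delta_{ij}$. Because $A$ is binary, $n^{-1}\sum_j\Delta_{ij}^2=V_i+c_i$.

For $i,j\in S$, let $\hat P_{ij}=\Lambda(\hat a_i+\hat a_j)$ and $\gamma_{ij}=P_{ij}-\hat P_{ij}$. By (B.1), $\max|\gamma_{ij}|=o_P(pm^{-1/4})$. Direct expansion and the fitting equations give
$$
V_i-\hat V_i=-(\nu_S-\nu)\{P_{i\cdot}(1-P_{i\cdot})\}+\nu_S\{(1-2\hat P_{i\cdot})\gamma_{i\cdot}-\gamma_{i\cdot}^2\},
$$
$$
\nu_S\gamma_{i\cdot}=(\nu_S-\nu)P_{i\cdot}-c_i' .
$$
Apply (4) on $S$, with activities $\hat a$ and kernel $\gamma$. The $\gamma^2$ term is negligible, so
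$$
\begin{aligned}
\sqrt p\,L={}&-\frac1m\sum_{i\in S}(\nu_S-\nu)\bigl\{\cosh(\hat a_i)P_{i\cdot}(1-P_{i\cdot})+\sinh(\hat a_i)P_{i\cdot}\bigr\}\\
&+\frac1m\sum_{i\in S}\{\cosh(\hat a_i)c_i+\sinh(\hat a_i)c_i'\}+o_P(\sqrt{p/m}).
\end{aligned}
$$
The factors multiplying $\cosh\hat a_i$ and $\sinh\hat a_i$ are uniformly $o_P(pm^{-1/4})$, by Lemma A.3 and Bernstein's inequality. By (B.1), we may therefore replace $\hat a_i$ by $a_i$.

The second line is then linear in the edges. Given $S$, it has mean $O(\sqrt p/n)$ and variance $O\{1/(mn)\}=o(p/m)$, so it is negligible.

In the first line, the function $t\mapsto(\nu_S-\nu)k(t,a_\cdot)$ and its derivative are uniformly $O_P(\sqrt{p/m})$. By Lemma A.3, replacing the average over $i\in S$ by the population average costs $O_P(\sqrt p/m)$. This proves (B.5).

*Combination.* Let $\sigma_2^2=m\operatorname{Var}(\nu_S\psi)$, which is $1-m/n$ times the population variance of $\psi$. We have $|\psi_j|\le C\sqrt p$. Pass to a subsequence on which $\sigma_1^2/p$ and $\sigma_2^2/p$ converge.

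If the second limit is zero, $L$ is negligible. Otherwise $m$ and $n-m$ both diverge, and each summand is negligible relative to the standard deviation of the sample total. The finite-population central limit theorem (Hájek, 1960) then gives $\sqrt m(\nu_S-\nu)\psi/\sigma_2\Rightarrow N(0,1)$.

This term depends only on $S$, whereas the limit for $Q$ holds conditionally on $(A,S)$. The two are therefore asymptotically independent. By (B.4), $\sqrt mT_n/(\sigma_1^2+\sigma_2^2)^{1/2}\Rightarrow N(0,1)$. Finally, (B.1) and Lemma A.3 give $\hat\sigma^2=\sigma_1^2+\sigma_2^2+o_P(p)$. ∎

### B.4 Proof of Corollary 4.6

For part 1, take $a$ from Lemma A.2. By Hoeffding's inequality, both $d_i$ and $n^{-1}\sum_j\Lambda\{a(U_i)+a(U_j)\}$ are uniformly within $o_P(1)$ of $d_W(U_i)$. By Lemma A.1, the additive fit of $A$ is uniformly within $o_P(1)$ of $a(U_i)$. So $A$ is $(1,M)$-tame for a fixed $M$, with probability tending to one.

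Since $W$ is nonadditive, $W-P$ has nonzero integral over some product of measurable sets. The law of large numbers and (2) bound $\delta(A)$ below by a positive constant, with probability tending to one. Theorem 4.4 applies.

For part 2, let $\eta=\{\log n/(np)\}^{1/2}$. Uniformly in $i$, $d_i=p\{1+O_P(\eta)\}$. The fit is therefore $\frac12\operatorname{logit}p+b_i$ with $\max|b_i|=O_P(\eta)$, and
$$
P_{ij}=p+p(1-p)(b_i+b_j)+O_P(p\eta^2).
$$
As $n^{-1}\sum_ix_i=O_P(n^{-1/2})$, we get $n^{-2}x^\top Px=O_P(p\eta^2)$. Also $n^{-2}x^\top Ax=p\theta+O_P(\sqrt p/n)$. Both errors are $o_P(pm^{-1/2})$. By (2), whenever (7) holds and $\theta\ge m^{-1/2}$,
$$
\mathbb P\{A\text{ is }(p,1)\text{-tame and }\delta(A)\ge\theta\sqrt p/2\}\to1. \tag{B.6}
$$
Theorem 4.4 again applies. ∎

## Appendix C. Proof of the Lower Bound

Condition on $S$ and the partition. With probability tending to one, every group has at least $cn$ nonrespondents, and we assume this below. Let $Y\in\mathbb Z^{mK}$ collect the counts. In both regimes $np\to\infty$.

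**Lemma C.1 (Gaussian comparison).** Let the edges be independent with probabilities $p_e\in[p/2,3p/2]$, where $p\le1/2$, and put $s=\max_e|1-2p_e|$. Let $Y^*$ be a Gaussian vector with the mean and covariance of $Y$, rounded coordinatewise to the nearest integer. Then, uniformly in the $p_e$,
$$
d_{\rm TV}(Y,Y^*)^2\le\frac{Cm}{np}\{s^2+o(1)\}.
$$

*Proof. Step 1: counts to nonrespondents.* These $mK$ counts are independent of one another and of the edges inside $S$.

Consider one of them, with variance $\sigma^2\asymp np$. Its cumulants satisfy $|\kappa_3|\le s\sigma^2$ and $|\kappa_r|\le C_r\sigma^2$. Its characteristic function has modulus at most $e^{-c\sigma^2t^2}$ on $[-\pi,\pi]$. Fourier inversion gives the local Edgeworth expansion: at an integer with standardized value $z$, the mass is
$$
\frac{\phi(z)}\sigma\Bigl\{1+\frac{\kappa_3(z^3-3z)}{6\sigma^3}+O\Bigl(\frac{1+z^6}{\sigma^2}\Bigr)\Bigr\}+O(\sigma^{-4}).
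$$
On $z^2\le5\log\sigma$, the rounded Gaussian has mass $\sigma^{-1}\phi(z)[1+O\{(1+z^2)/\sigma^2\}]$. The chi-square sum over this range is at most $Cs^2\sigma^{-2}+o(\sigma^{-2})$. By Bernstein's inequality, both laws give mass at most $\sigma^{-5/2+o(1)}$ to its complement. Their squared Hellinger distance is thus at most $C\{s^2+o(1)\}/(np)$.

Summing over coordinates, we may replace these counts by rounded Gaussians within the stated error. Let $N\sim N(0,D)$ be the centered, unrounded vector. The matrix $D$ is diagonal with entries of order $np$.

*Step 2: edges among respondents.* For $e=\{i,j\}\subset S$, let $y_e\in\{0,1\}^{mK}$ indicate the two counts to which $e$ contributes, and put $w_e=p_e(1-p_e)$. Rounding commutes with integer shifts. It therefore suffices to compare
$$
\zeta=\sum_e(A_e-p_e)y_e+N
$$
with $N(0,\Sigma)$, where $\Sigma=D+\sum_ew_ey_ey_e^\top$. Define
$$
u_e=y_e^\top D^{-1}N,\qquad t_{ef}=y_e^\top D^{-1}y_f,\qquad\iota_e=1-2A_e,
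$$
$$
\rho_e=\iota_e\{\exp(\iota_eu_e-t_{ee}/2)-1\}-u_e,\qquad\mathcal R=\sum_ew_e\rho_ey_e .
$$
Flipping edge $e$ shifts $\zeta$ by $\iota_ey_e$, and this shift can be absorbed in $N$ by a change of measure. For bounded $\varphi$,
$$
\mathbb E\{(A_e-p_e)\varphi(\zeta)\}
=w_e\mathbb E[\iota_e\{\varphi(\zeta+\iota_ey_e)-\varphi(\zeta)\}]
=w_e\mathbb E\{(u_e+\rho_e)\varphi(\zeta)\}.
$$
Multiplying by $y_e$ and summing gives
$$
\zeta=\Sigma D^{-1}\mathbb E(N\mid\zeta)+\mathbb E(\mathcal R\mid\zeta).
$$
The log density of $\zeta$ has gradient $-D^{-1}\mathbb E(N\mid\zeta)$. Its log density relative to $N(0,\Sigma)$ therefore has gradient $\Sigma^{-1}\mathbb E(\mathcal R\mid\zeta)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds relative entropy by half the mean squared $\Sigma$-norm of this gradient. Hence
$$
\mathrm{KL}\{\zeta\,\|\,N(0,\Sigma)\}\le\tfrac12\mathbb E(\mathcal R^\top\Sigma^{-1}\mathcal R)\le\frac C{np}\mathbb E|\mathcal R|^2 .
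$$
A Gaussian calculation gives
$$
\mathbb E(\rho_e\rho_f\mid A)=\iota_e\iota_f(e^{\iota_e\iota_ft_{ef}}-1)-t_{ef}=\tfrac12\iota_e\iota_ft_{ef}^2+O(t_{ef}^3).
$$
Here $0\le t_{ef}\le C/(np)$, and $t_{ef}=0$ unless $e$ and $f$ meet. For $e\ne f$, $|\mathbb E\iota_e\iota_f|\le s^2$. Thus
$$
\mathbb E|\mathcal R|^2\le Cp^2\Bigl\{\frac{m^2+m^3s^2}{(np)^2}+\frac{m^3}{(np)^3}\Bigr\}\le Cm\Bigl(s^2+\frac1{np}\Bigr).
$$
Pinsker's inequality completes the proof. ∎

*Proof of Theorem 5.1.* If $p=1/2$, then $s\le\theta\to0$. In the other regime $m/(np)\to0$. So Lemma C.1 has vanishing error under the null and, uniformly in $x$, under (3). It suffices to compare the unrounded Gaussian laws.

Let the null law be $N(\mu_0,\Sigma_0)$, where $\Sigma_0\succeq cnpI$. Put $b_g=\sum_{j\in g}x_j$. For fixed $\lambda>1$, the event $\mathcal E=\{\max_g|b_g|\le\lambda\sqrt n\}$ has probability at least $1-\lambda^{-2}$.

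Given $x$, the mean of $Y_{ig}$ changes by $p\theta(x_ib_g-\mathbf 1\{i\in g\})$. The variance of edge $ij$ changes by $p\theta(1-2p)x_ix_j-p^2\theta^2$. On $\mathcal E$, the covariance $\Sigma_x$ therefore satisfies
$$
\frac{\|\Sigma_x-\Sigma_0\|_F^2}{(np)^2}\le C\Bigl(\frac{\lambda^2\theta^2m}n+mp^2\theta^4\Bigr)\to0 .
$$
The indicator term in the mean has squared Mahalanobis length $O(p\theta^2m/n)=o(1)$. So on $\mathcal E$ we may use $N(\mu_0+\mu_x,\Sigma_0)$ as the alternative law, where $(\mu_x)_{ig}=p\theta x_ib_g$.

Let $\mathcal L$ be the average over $x$ of $\mathbf 1_{\mathcal E}$ times the likelihood ratio of this law. Then $\mathbb E_0\mathcal L=\mathbb P(\mathcal E)$. Let $M_{gg'}$ be the $m\times m$ blocks of $np\,\Sigma_0^{-1}$, which have bounded operator norm. With $x'$ an independent copy of $x$,
$$
\mathbb E_0\mathcal L^2=\mathbb E\bigl\{\mathbf 1_{\mathcal E}(x)\mathbf 1_{\mathcal E}(x')e^{\mu_x^\top\Sigma_0^{-1}\mu_{x'}}\bigr\}
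\le\mathbb E\exp\Bigl(t\sum_{g,g'}\frac{|x_S^\top M_{gg'}x_S'|}{\sqrt m}\Bigr),
$$
where $t=\lambda^2p\theta^2\sqrt m\to0$.

For fixed real $y$ and large $m$, comparison of signs with Gaussians gives
$$
\mathbb E\exp(y\,x_S^\top M_{gg'}x_S'/\sqrt m)\le\det(I-y^2M_{gg'}^\top M_{gg'}/m)^{-1/2}\le e^{Cy^2}.
$$
By Hölder's inequality, the bound on $\mathbb E_0\mathcal L^2$ is at most a constant $C$ when $t=1$. By Jensen's inequality it is at most $C^t=1+o(1)$ for our $t$. The total variation distance is thus at most $C/\lambda+o(1)$. Letting $\lambda\to\infty$ proves the first claim.

For the second claim, take $\theta=\max(2r_n/\sqrt p,\ m^{-1/2})$. Then $\theta\to0$ and $mp^2\theta^4\to0$. By (B.6), model (3) gives probability tending to one to the stated alternatives. The Erdős–Rényi law belongs to (1), so average power under (3) is at most $\alpha+o(1)$. ∎

## Appendix D. Prespecified Groups

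### D.1 Proof of Proposition 6.1

In a largest group, choose $N\ge n/(2K)-1$ disjoint pairs $(i^+,i^-)$. Set $x=\pm1$ on the members of each pair and $x=0$ elsewhere. Draw $A$ from the Erdős–Rényi model. Whenever the edges between two pairs are exactly $i^+j^-$ and $i^-j^+$, replace them by $i^+j^+$ and $i^-j^-$. Call the result $A'$.

No group count changes. In particular, the degrees are unchanged, so the additive fit is uniformly $o_P(1)$ by Lemma A.1. The replacements occur independently with probability $1/16$, and each raises $x^\top Ax$ by $8$. Hence $x^\top(A'-P)x=N^2/4+o_P(n^2)$. Since $\bar d\to1/2$, inequality (2) gives the claim. ∎

### D.2 Proof of Theorem 6.3

Under the null, let $a_i$ be the true activities. Under the alternative, take $a$ from Lemma A.2, and put $a_i=a(U_i)$ and $\Delta=W-P$. Define
$$
F_g(u)=\frac1n\sum_{j\in g}\Lambda(u+a_j),\qquad F=(F_G,F_H,F_O),\qquad F_+=\sum_gF_g .
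$$
Let $t_i=F_+(a_i)$ under the null and $t_i=d_W(U_i)$ under the alternative. Put $\eta=\sqrt{\log n/n}$.

By Hoeffding's inequality, $d_i$ is uniformly within $O_P(\eta)$ of both $t_i$ and $F_+(a_i)$. Lemmas A.1 and A.3 give $\max_{i\in S}|\hat a_i-a_i|=O_P(\sqrt{\log n/m})$. They give the same bound for $\hat F-F$ and $\hat F'-F'$ on compact intervals, where each $F_g'$ is bounded below.

*Step 1: mean counts.* Let $h(x,y)\in\mathbb R^3$ have coordinates $\Delta(x,y)\mathbf 1\{y\in g\}$, with $h=0$ under the null. Put $b(x)=\int h(x,y)\,dy$. Uniformly in $i$, $Y_i/n-F(a_i)=b(U_i)+O_P(\eta)$.

Thus $T_n^{(1)}=O_P(\log n/m)$ under the null, and $T_n^{(1)}\to\int|b|^2$ under the alternative. It remains to study $T_n^{(2)}$ when $b=0$ almost everywhere.

*Step 2: removal of the fitted curve.* Put $z_i=\sqrt n\{Y_i/n-F(a_i)\}$, so that $\max_i|z_i|=O_P(\sqrt{\log n})$. Let $\mu=F\circ F_+^{-1}$ and $\hat\mu=\hat F\circ\hat F_+^{-1}$. Then $\hat F(\hat a_i)=\hat\mu(d_i)$ and $d_i=F_+(a_i)+\mathbf 1^\top z_i/\sqrt n$. Taylor expansion gives
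$$
e_i=z_i-\frac{F'(a_i)}{F_+'(a_i)}\mathbf 1^\top z_i+\sqrt n(\mu-\hat\mu)(d_i)+O_P\Bigl(\frac{\log n}{\sqrt n}\Bigr).
$$
Within a block, the third term varies by $O_P(\ell\sqrt{n\log n/m})=O_P(n^{-1/8}\sqrt{\log n})$. The ratio $F'(a_i)/F_+'(a_i)$ varies by $O_P(\ell)$.

Write $q_i=q_{F'(a_i)}$, $V_i=F_+'(a_i)$ and $\omega_i=\cosh a_i$. The invariance in (8) gives
$$
T_n^{(2)}=\frac1m\sum_{i\in S}\omega_i\{q_i(z_i-\bar z_i)-V_i\}+O_P(n^{-1/9}). \tag{D.1}
$$

*Step 3: blocks independent of the edges.* Form the blocks from $t_i$ instead of $d_i$. Because the offset is uniform, the number $k$ of respondents who change block is $O_P(m\eta/\ell)$.

Suppose a block has $n_0\ge1$ members in both versions and $k_0$ members in exactly one. Its two means differ by at most $4\min(1,k_0/n_0)\max|z_i|$. Summing over blocks, and adding the respondents who move, shows that $(\bar z_i)$ changes by at most $Ck\max|z_i|^2$ in squared norm. By Cauchy–Schwarz, (D.1) holds for the new blocks with error $O_P(n^{-1/17})$.

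*Step 4: averaging the edge noise.* Condition on $S$, the offset, and the latent positions. Let $W_{ij}$ denote the edge probabilities. Then $z_i=N_i+\xi_h(U_i)+O(n^{-1/2})$, where
$$
N_{ig}=\frac1{\sqrt n}\sum_{j\in g\setminus\{i\}}(A_{ij}-W_{ij}),\qquad\xi_h(x)=\frac1{\sqrt n}\sum_{j=1}^nh(x,U_j).
$$
The coordinates of $N_i$ are independent and centered, with bounded fourth moments. Their variances sum to $v_i=n^{-1}\sum_{j\ne i}W_{ij}(1-W_{ij})$. By (8), $\mathbb Eq_i(N_i+y)=v_i+q_i(y)$ for fixed $y$.

A nonempty set of edges is contained in at most two rows. The Hoeffding decomposition therefore gives $\operatorname{Var}\sum_if_i(N_i)\le2\sum_i\operatorname{Var}f_i(N_i)$ for any functions $f_i$. Applied within blocks, this gives $m^{-1}\sum_i|\bar N_i|^2=O_P\{(m\ell)^{-1}\}=O_P(n^{-1/8})$. Applied to the quadratic forms, it then gives
$$
T_n^{(2)}=\frac1m\sum_{i\in S}\omega_i(v_i-V_i)+\frac1m\sum_{i\in S}\omega_iq_i\{\xi_h(U_i)-\bar\xi_i\}+O_P(n^{-1/17}), \tag{D.2}
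$$
where $\bar\xi_i$ is the block mean of the $\xi_h(U_j)$.

Under the null, $\xi_h=0$ and $v_i-V_i=O(1/n)$. All the bounds are uniform, which proves part 1.

*Step 5: the alternative limit.* By (5), the first average in (D.2) converges to $-\iint\omega(x)\Delta^2$, which is strictly negative.

Let $q^x=q_{w(x)}$, where $w_g(x)=\int_g\Lambda'\{a(x)+a(y)\}\,dy$. Replacing $q_i$ by $q^{U_i}$ in the second average costs $o_P(1)$. Define
$$
\mathcal Q(f)=\int\omega(x)q^x\{f(x)\}\,dx,\qquad
h^\perp(x,y)=h(x,y)-\mathbb E\{h(U,y)\mid d_W(U)=d_W(x)\}.
$$
We claim that the second average is $\mathcal Q(\xi_{h^\perp})+o_P(1)$.

Suppose first that $h=\sum_r\varphi_r(x)\chi_r(y)$ is a finite sum, with $\varphi_r$ bounded and scalar, and $\chi_r$ bounded, centered and $\mathbb R^3$-valued. The coefficients $n^{-1/2}\sum_j\chi_r(U_j)$ are tight. The block means of $\varphi_r(U_i)$ differ from their population versions by $O_P\{(m\ell)^{-1}\}$ in empirical mean square. Those versions converge in $L^2$ to $\mathbb E(\varphi_r\mid d_W)$, uniformly in the offset, as one sees by approximating this function of $d_W$ by a continuous one. The law of large numbers gives the claim in this case.

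Since $b=0$, a general $h$ is an $L^2$ limit of such sums $h'$. We have
$$
\mathbb E|\xi_{h-h'}(U_i)|^2\le\|h-h'\|_2^2+O(1/n),\qquad
\mathbb E\|\xi_{(h-h')^\perp}\|_2^2\le\|h-h'\|_2^2 .
$$
Block centering is a contraction and the forms $q^x$ are bounded, so the claim extends to $h$.

By the central limit theorem in $L^2([0,1];\mathbb R^3)$, $\xi_{h^\perp}$ converges in law to a centered Gaussian element $\Xi$. Hence
$$
T_n^{(2)}\Rightarrow-\iint\omega(x)\Delta^2+\mathcal Q(\Xi).
$$

If $h^\perp=0$, the limit is a strictly negative constant.

Otherwise, write $\mathcal Q(\Xi)=\sum_j\lambda_j\chi_j^2$ with independent chi-square variables and $\sum_j|\lambda_j|<\infty$. The vector $h^\perp(x,y)$ has at most one nonzero coordinate, so (8) gives
$$
\sum_j\lambda_j=\mathbb E\mathcal Q(\Xi)=\iint\omega(x)|h^\perp(x,y)|^2>0 .
$$
Some $\lambda_j$ is therefore nonzero, and the limit is atomless.

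In both cases the limit has no mass at zero. Thus $\mathbb P(|T_n^{(2)}|\le1/\log n)\to0$, which proves part 2. ∎
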